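# Nonparametric Identifiability of Causal Representations Without Genericity: $n+5$ Environments Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks to recover latent variables and their causal graph from nonlinear mixtures observed in several environments. For $n$ variables with unconstrained mechanisms and mixing, the known guarantees use two perfect interventions per node, and hence at least $2n$ environments. We ask how many environments are needed if the guarantee must also cover fine-tuned and unfaithful mechanisms.

We prove that $n+5$ suffice: an observational one, one perfect intervention per node, and four sufficiently varied multi-node interventions, all with unknown targets. This is optimal up to an additive constant, since fewer than $n$ never suffice.

The multi-node environments are essential, as we show by characterising all single-node designs. Given observational data and at least one intervention per node, a graph and its latents are identified for all mechanisms exactly when the nodes intervened on at least twice form a vertex cover of the transitive reduction. For $n\ge3$, the smallest single-node design that works for every graph has exactly $2n-1$ environments.

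## 1 Introduction

Von Kügelgen (2024, Ch. 5), based on von Kügelgen et al. (2023), gives two identifiability results for nonparametric CRL from unknown interventions. The main one holds for any number $n$ of latent variables and uses a known pair of perfect interventions on each node, so $2n$ environments. The other uses one intervention per node. It is restricted to $n=2$ and needs a *genericity condition*, which excludes mechanisms that are fine-tuned to the interventions.

**Why avoid genericity?** An experimenter has some control over the interventions, but none over the mechanisms. A design that works only generically leaves pairs of different models with identical data distributions. Close to such a pair, distinguishing the two explanations can take arbitrarily many samples. It is therefore natural to ask what it costs to exclude these pairs altogether, and whether the factor of two is part of that cost.

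**Problem Setting.** We keep the setting of the thesis (§3): arbitrary smooth mechanisms, an arbitrary diffeomorphic mixing function, and perfect stochastic interventions. The goal is to identify the graph and the latents up to relabelling and element-wise reparametrisation. We assume neither genericity nor faithfulness. Apart from smoothness, the only condition in our main theorem that involves the mechanisms is the standard one that an intervention changes the mechanism it replaces.

**Contributions.**

- We reduce the number of environments from $2n$ to $n+5$ (Thm. 4.1), and show that $n$ are always necessary (Prop. 4.4). If the variability condition of Thm. 4.1 is replaced by the monotonicity conditions of the thesis, $n+1+2\lceil\log_2 n\rceil$ environments with known overlaps suffice (Thm. 4.3).
- For every graph, we determine exactly which single-node designs identify it (Thm. 4.5).
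- We show when the observational environment, or the knowledge of which datasets share a target, can be dropped (Thm. 4.6). This contains the two-intervention identifiability theorems of the thesis and of Varıcı et al. (2024) as special cases.
- We deduce that single-node designs need exactly $2n-1$ environments (Cor. 4.7). The factor of two is thus a cost of intervening on one node at a time.

## 2 Related Work

The closest results are those of the thesis and of Varıcı et al. (2024, 2025). The latter show that, given observational data, two interventions per node suffice without pairing or faithfulness, and they provide an algorithm. Liang et al. (2023) need only one perfect intervention per node, but assume that the graph is known. Table 1 compares these results with ours.

Other work changes the model class or the type of data. One intervention per node suffices for linear mixing (Squires et al., 2023; Varıcı et al., 2025) and for linear Gaussian latents (Buchholz et al., 2023). Logarithmically many environments suffice for linear models (Lee et al., 2026) and for counterfactual pairs of observations (Cao et al., 2026). By Prop. 4.4, such counts are impossible in our setting. Ng et al. (2025) allow soft multi-node changes in additive and heteroscedastic noise models, use more than $2n$ environments, and recover the latents up to mixing with certain parents.

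For *observed* variables, Choo et al. (2022) show that single-node interventions verify a graph exactly when they form a vertex cover of its covered edges. Thm. 4.5 has a similar form, but it concerns second interventions and a different set of edges.

**Table 1: Results for nonparametric mechanisms and mixing.** Counts include the observational environment where one is used.

| Work | Environments | Interventions | Main additional requirements |
|---|---|---|---|
| Thesis, $n=2$ | $3$ | single-node | genericity, faithfulness |
| Thesis, any $n$ | $2n$ | single-node | pairing, faithfulness |
| Varıcı et al. (2024) | $2n+1$ | single-node | two complete sets of interventions |
| Liang et al. (2023) | $n+1$ | single-node | known graph and targets |
| **Thm. 4.1** | $n+5$ | four multi-node | variability of the interventions |
| **Thm. 4.5**, graph $G$ | $n+1+\tau(G)$, optimal for $n\ge3$ | single-node | grouping |
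| **Cor. 4.7**, all graphs | $2n-1$, optimal for $n\ge 3$ | single-node | grouping, monotonicity |

Here $\tau(G)$ is the vertex cover number of the transitive reduction of $G$, and optimality in that row is among designs with an observational environment.

Our proofs use several existing ideas. Cancelling Jacobians through density ratios, and Lemma A.2, come from von Kügelgen et al. (2023). The triangular structure of the derivatives of these ratios is used by Liang et al. (2023) and Varıcı et al. (2025). Lemma A.1 is a version of a lemma of Brehmer et al. (2022). Removing sinks one at a time is a common strategy, used for example by Ng et al. (2025) and Cao et al. (2026).

## 3 Problem Setting

### 3.1 Data Generating Process

Let $G$ be a directed acyclic graph (DAG) on $[n]$, $n\ge2$, with real-valued latent variables $V=(V_1,\dots,V_n)$. We write $\partial_i=\partial/\partial v_i$.

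**Assumption 3.1 (Mechanisms).** Each mechanism $p_i(v_i\mid v_{\mathrm{pa}(i)})$ is positive and $C^1$, and integrates to one in $v_i$ for every value of the parents. Moreover, $\partial_jp_i\not\equiv0$ for all $j\in\mathrm{pa}(i)$.

The last requirement says only that $G$ has no idle edges. It is weaker than faithfulness.

**Assumption 3.2 (Mixing).** We observe $X=f(V)$, where $f$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto its image $\mathcal X\subseteq\mathbb R^d$.

### 3.2 Multi-Environment Setup

**Assumption 3.3 (Perfect interventions).** The function $f$ is common to all environments. Environment $e$ has a target set $I^e\subseteq[n]$, positive $C^1$ replacement densities $p_i^e$ for $i\in I^e$, and latent density
$$p^e(v)=\prod_{i\in I^e}p_i^e(v_i)\prod_{i\notin I^e}p_i(v_i\mid v_{\mathrm{pa}(i)}).$$

A *model* $M$ consists of all these objects. An environment is *observational* if $I^e=\varnothing$ and *single-node* if $|I^e|=1$. The log-ratio of $p^e$ to the unintervened density is
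$$\ell^e(v)=\sum_{i\in I^e}\log\frac{p_i^e(v_i)}{p_i(v_i\mid v_{\mathrm{pa}(i)})}.$$

**Definition 3.4 (Discrepancy and monotonicity).** A single-node intervention $e$ on $i$ is *discrepant* if $\partial_i\ell^e\ne0$ on a dense set. Two single-node interventions $e,e'$ on $i$ form a *discrepant pair* if $(\log p_i^e/p_i^{e'})'\neq0$ on a dense set. In both cases we say *monotone* if the derivative vanishes nowhere.

Discrepancy is a slightly weaker form of the interventional discrepancy of Liang et al. (2023). The two monotonicity conditions are (A3) and (A3′) of the thesis.

### 3.3 Learning Target

A *candidate* for $M$ is a model $\hat M$ on the same observation space $\mathcal X$ that gives the same distribution of $X$ in every environment. We write $Z=h(X)$ for its latents and $q$ for its densities, and put hats on its other components. The diffeomorphism $\psi=f^{-1}\circ h^{-1}$ satisfies $V=\psi(Z)$ and
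$$q^e=(p^e\circ\psi)\,|\det J_\psi|\qquad\text{for all }e.\tag{1}$$
If some environment is observational in both models, dividing by its equation gives
$$\hat\ell^e=\ell^e\circ\psi\qquad\text{for all }e.\tag{2}$$

**Definition 3.5 (Equivalence).** We write $\hat M\sim M$ if, after relabelling the nodes of $\hat M$, we have $\hat G=G$ and each $\psi_i$ depends only on $z_i$.

This is the relation $\sim_{\mathrm{CRL}}$ of the thesis. We often label the nodes of both models by the environments that target them. This gives the learner no information, because $\hat G$ may be any DAG on those labels.

## 4 Identifiability Theory

Complete proofs are in Appendix A.

### 4.1 Designs with Multi-Node Interventions

Consider environments $e_0,e_1,\dots,e_n$ together with a set $\mathcal A$ of *auxiliary* environments.

**Theorem 4.1 (Identifiability from $n+5$ environments).** *Let $\hat M$ be a candidate for $M$, and assume the following.*

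- **(B1)** *In both models, $e_0$ is observational and $e_1,\dots,e_n$ are single-node with distinct, unknown targets. Label the nodes so that $e_i$ targets $i$, and put $\tilde p_i=p_i^{e_i}$.*
- **(B2)** *In $M$, the interventions $e_1,\dots,e_n$ are discrepant and all densities are $C^2$.*
- **(B3) (Variability)** *For each node $i$, define the curve $b_i:\mathbb R\to\mathbb R^{\mathcal A}$ by*
$$b_i^a=(\log p_i^a/\tilde p_i)'\ \text{ if }i\in I^a,\qquad b_i^a=0\ \text{ otherwise}.$$
*There is no open interval on which $b_i$ stays in a linear subspace of dimension at most three.*

*Then $\hat M\sim M$. The candidate's targets and replacement densities in the auxiliary environments are unrestricted.*

*Proof sketch (full proof in §A.2).* Let $k$ be a sink of $\hat G$. Changing $z_k$ alone leaves $n-1$ of the single-node log-ratios constant. In the true coordinates, this forces motion along a vector field $\xi$ whose $i$-th component depends only on $v_i$ and its ancestors. The auxiliary environments give a vector identity for $\sum_i\xi_ib_i(v_i)$. If a coordinate other than $v_k$ moved, this identity would confine some $b_i$ to three dimensions on an interval. Hence only $v_k$ moves, $k$ is also a sink of $G$, and we can remove it and repeat. ∎

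**On the Variability Condition (B3).** Condition (B3) involves only the replacement densities, one node at a time. It is related to the variability assumption of Hyvärinen et al. (2019), which constrains all nodes jointly and needs $2n+1$ environments. Four auxiliary environments are enough for (B3), whatever the value of $n$.

**Example 4.2 (A single design for analytic models).** Let each $\tilde p_i$ be standard Cauchy. For $a=1,\dots,4$, let environment $a$ set all variables to independent Cauchy variables centred at $a$. Then
$$b_i^a(t)=\frac{2t}{1+t^2}-\frac{2(t-a)}{1+(t-a)^2}.$$
Each of these four rational functions has a complex pole that the others lack. They are therefore linearly independent on every interval, and (B3) holds.

If $p_i$ is real analytic, discrepancy can fail only if $\partial_i\ell^{e_i}\equiv0$, that is, only if $p_i=\tilde p_i$. These $n+5$ environments thus identify *every* model with real-analytic mechanisms in which no root is already standard Cauchy.

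Under monotonicity, (B3) can be replaced by a condition on the targets. It is a separating system of the kind used in causal discovery (Eberhardt et al., 2005; Hyttinen et al., 2013).

**Theorem 4.3 (Identifiability under monotonicity).** *Let $\hat M$ be a candidate for $M$. Assume (B1) and the following.*

- **(B2′)** *In $M$, the interventions $e_1,\dots,e_n$ are monotone, and $b_i^a$ vanishes nowhere for $i\in I^a$.*
- **(B3′)** *We have $\hat I^a=I^a$ for all $a\in\mathcal A$. For all $k\ne l$, some $I^a$ contains $l$ but not $k$.*

*Then $\hat M\sim M$.*

The sets given by the binary digits of $i-1$, together with their complements, satisfy the separation condition with $|\mathcal A|=2\lceil\log_2n\rceil$.

The leading term $n$ cannot be improved. The following bound uses a local rotation as in Hyvärinen and Pajunen (1999). Related bounds are given by Liang et al. (2023, Prop. 4.7) and Buchholz et al. (2023).

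**Proposition 4.4 (Necessity of $n$ environments).** *Every model with $C^2$ densities and fewer than $n$ environments has an inequivalent candidate with the same graph, targets and latent densities.*

### 4.2 Single-Node Designs

From now on, every interventional environment is single-node in both models. Let $m_i$ be the number of environments that target node $i$ in $M$.

We call $M$ *regular* if the intervention on each node with $m_i=1$ is discrepant and each node with $m_i\ge2$ has a discrepant pair. A candidate has the *same grouping* if two environments share a target in $\hat M$ exactly when they do in $M$. This extends the pairing assumed in the thesis.

The *transitive reduction* of $G$ consists of the edges $i\to j$ for which there is no other directed path from $i$ to $j$.

**Theorem 4.5 (Characterisation of single-node designs).** *Fix $G$ and $(m_i)_{i\in[n]}$, and suppose that there is also a known observational environment. Every regular model with this graph and design is equivalent to all of its candidates with the same grouping if and only if one of the following holds.*

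- **(C1)** *All $m_i\ge1$, and every edge of the transitive reduction has an endpoint $i$ with $m_i\ge2$.*
- **(C2)** *$G$ has a unique root $u$, with $m_u=0$, and $m_i\ge2$ for all $i\ne u$.*

*If neither holds, there is a counterexample in which both models are $C^\infty$ and all their interventions and pairs are monotone.*

*Proof sketch (full proof in §A.5).* Under (C1), suppose that a sink $k$ of $\hat G$ has children in $G$, and let $j$ be the first. A second intervention on either $j$ or $k$ shows that $v_j$ stays fixed when $z_k$ moves. The mechanism of $j$ then cannot depend on $v_k$, a contradiction. Conversely, an edge that violates (C1) can be reversed, for suitable mechanisms, by an explicit area-preserving map of its two endpoints. ∎

For $n=2$ and one intervention per node, the counterexample satisfies every hypothesis of the bivariate theorem of the thesis except genericity. That condition therefore cannot be removed.

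**Theorem 4.6 (Dropping side information).** *Let $M$ be regular with all $m_i\ge1$, and let $\hat M$ be a candidate in which every node is targeted. Then $\hat M\sim M$ in each of the following cases.*

*Without an observational environment, but with the same grouping:*

1. *All $m_i\ge2$.*
2. *We have $n\ge3$, one node has a single monotone intervention, and all other nodes have $m_i\ge2$.*

*With a known observational environment, but unknown grouping:*

3. *All interventions are monotone in both models, and $M$ satisfies (C1).*
4. *All interventions are discrepant in both models, and $m_i\ge2$ for every non-sink $i$ of $G$.*

Case 1 gives the main theorem of the thesis without faithfulness. To see this, select $n$ of the given pairs that cover all nodes. By Lemma A.2 and invertibility of $\psi$, their targets in the candidate are also distinct. Case 4 extends the identifiability statement of Varıcı et al. (2024, Thm. 1): sinks need only one intervention, and the environments need not be sorted into two complete sets.

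**Corollary 4.7 (Optimal single-node designs).** *Let $n\ge3$. Consider single-node designs with known grouping, and models in which all interventions and pairs are monotone.*

1. *Given observational data, the least number of interventions that identifies every model with graph $G$ is $n+\tau(G)$.*
2. *The least number of environments in a design that identifies every model is $2n-1$. This remains true if both models must be faithful.*

For example, a star needs $n+1$ interventions, and a chain or a complete DAG needs $n+\lfloor n/2\rfloor$.

## 5 Discussion

**Certifying a Fitted Model.** Being a candidate with the same grouping is a symmetric relation, so Thm. 4.5 can be applied with the fitted model in the role of $M$. If a regular model fits the distributions exactly and *its own* graph satisfies (C1), it is equivalent to the ground truth. The true graph need not be known in advance.

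**Cost of the Smaller Design.** Thm. 4.1 uses fewer than $2n$ environments once $n\ge6$. In exchange, it needs observational data, multi-node interventions and one more derivative of the true densities. Condition (B3) fails if all replacement densities of a node are Gaussian, since $b_i$ then spans at most two dimensions. The mechanisms themselves may be Gaussian.

**Open Questions.** For unrestricted designs, our bounds leave the optimal count between $n$ and $n+5$, and we do not determine the constant. We also do not know whether (C1) suffices when the grouping is unknown and the interventions are only discrepant. All our results concern population distributions and give no finite-sample rates.

## 6 Summary

Identifying a nonparametric causal representation without genericity or faithfulness takes $n+O(1)$ environments. If each experiment may target only one variable, the cost rises to $2n-1$ in the worst case. For a given graph, the cost is determined by the vertex cover number of its transitive reduction.

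## Appendix A: Proofs

We number the nodes of $G$ in a topological order. No order is imposed on $\hat G$. Whenever $k$ denotes a sink of $\hat G$, we write $D=\partial/\partial z_k$. No candidate mechanism other than $q_k$ involves $z_k$, so (2) gives
$$D(\ell^e\circ\psi)=0\qquad\text{whenever }k\notin\hat I^e.\tag{3}$$
We repeatedly use two facts: a diffeomorphism preserves dense sets, and a continuous function that vanishes on a dense set vanishes everywhere.

### A.1 Auxiliary Lemmata

**Lemma A.1 (One-dimensional transport).** *Let $g(x,t)$ be $C^1$ on $\mathbb R^r\times\mathbb R$, with $\partial_tg\ne0$ everywhere. Let $p,q$ be positive densities on $\mathbb R$. If $g(x,\cdot)$ pushes $q$ to $p$ for a dense set of $x$, then $g$ does not depend on $x$.*

*Proof.* The sign of $\partial_tg$ is constant. Let $F_p,F_q$ be the distribution functions. On the dense set, $g(x,\cdot)$ equals $F_p^{-1}\circ F_q$ if the sign is positive, and $F_p^{-1}\circ(1-F_q)$ if it is negative. Continuity extends this to all $x$. ∎

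**Lemma A.2 (A pair identifies its target).** *Suppose that a discrepant pair $e,e'$ on node $i$ of $M$ satisfies $\hat I^e=\hat I^{e'}=\{k\}$. Then $\psi_i$ depends only on $z_k$ and is a diffeomorphism of $\mathbb R$.*

*Proof.* By (1), $\log(p_i^e/p_i^{e'})(\psi_i(z))=\log(q_k^e/q_k^{e'})(z_k)$. Differentiating in $z_l$ for $l\ne k$ gives $\partial\psi_i/\partial z_l=0$ on a dense set, hence everywhere. Since $\psi$ is a diffeomorphism, $\psi_i$ is onto and its derivative vanishes nowhere. ∎

**Lemma A.3 (Removing a sink).** *Assume (1) and (2), and let $k$ be a sink of $\hat G$. Suppose that some environment has $I^e=\hat I^e=\{k\}$, and that for each $j\neq k$ some environment has $I^e=\{j\}$ and $k\notin\hat I^e$. If*
$$D\psi_l\equiv0\qquad\text{for all }l\ne k,\tag{4}$$
*then $k$ is a sink of $G$ and $\psi(z)=(\psi_{-k}(z_{-k}),\psi_k(z_k))$. Moreover, $\psi_{-k}$ is a diffeomorphism that satisfies (1) for the latent models with node $k$ deleted.*

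*Proof.* By (4) and invertibility of $J_\psi$, the derivative $D\psi_k$ vanishes nowhere. For $j\ne k$, (3) gives $(\partial_k\log p_j\circ\psi)\,D\psi_k=0$. Thus $\partial_kp_j\equiv0$, and $k$ is a sink of $G$.

The map $\psi_{-k}:\mathbb R^{n-1}\to\mathbb R^{n-1}$ is onto, and it is a local diffeomorphism because $J_\psi$ is block triangular. The preimage under $\psi$ of the line $\{v_{-k}\}\times\mathbb R$ is connected. It equals $\psi_{-k}^{-1}(v_{-k})\times\mathbb R$, whose first factor is discrete. So $\psi_{-k}$ is injective.

In the environment that targets only $k$, the variable $Z_k$ is independent of $Z_{-k}$. Also $V_k$ is independent of $V_{-k}$, and hence of $Z_{-k}$. Therefore $\psi_k(z_{-k},\cdot)$ pushes $q_k^e$ to $p_k^e$ for almost every $z_{-k}$. By Lemma A.1, $\psi_k$ depends only on $z_k$. Integrating out the common sink gives the last claim. ∎

If Lemma A.3 can be applied repeatedly until one node is left, then $\psi$ is element-wise. The graphs then agree as well. Indeed, for a single-node intervention $e$ on $i$, the parents of $i$ are the other variables on which $\ell^e$ depends, and (2) makes these the same in both models.

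### A.2 Proof of Thm. 4.1

Conditions (B1)–(B3) survive the deletion of a common sink. It therefore suffices to prove (4) for a sink $k$ of $\hat G$. Write $\ell_i=\ell^{e_i}$.

**Step 1: The direction of $z_k$.** By (B2), the set $\Omega=\{v:\partial_i\ell_i(v)\ne0\text{ for all }i\}$ is open and dense. On $\Omega$, define recursively
$$\xi_k=1,\qquad \xi_i=-\frac1{\partial_i\ell_i}\sum_{j\in\mathrm{pa}(i)}\xi_j\,\partial_j\ell_i\quad(i\ne k).\tag{5}$$
Then $\xi_i=0$ for $i<k$, and each $\xi_i$ is a $C^1$ function of $v_1,\dots,v_i$ alone.

By (3), the derivatives $D\psi_i$ with $i\ne k$ obey the same recursion. Hence, on $\psi^{-1}(\Omega)$,
$$D\psi=\lambda\,(\xi\circ\psi),\qquad\lambda=D\psi_k.\tag{6}$$
Here $\lambda\ne0$, since $J_\psi$ has no zero column. It remains to show that $\xi_l\equiv0$ for all $l>k$.

**Step 2: The auxiliary identity.** For $a\in\mathcal A$, we have
$$\ell^a=\sum_{i\in I^a}\big(\log(p_i^a/\tilde p_i)+\ell_i\big),$$
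and likewise in $\hat M$. We know that $D\hat\ell_i=0$ for $i\ne k$, and (6) gives $D\hat\ell_k=\lambda\,\partial_k\ell_k$. Applying $D$ to $\ell^a\circ\psi=\hat\ell^a$ and dividing by $\lambda$ yields
$$F(v):=\sum_i\xi_i(v)\,b_i(v_i)+\partial_k\ell_k(v)\,c=\lambda^{-1}\,\hat b_k(\zeta(v)),\qquad v\in\Omega.\tag{7}$$
Here $\zeta=(\psi^{-1})_k$, and $c\in\mathbb R^{\mathcal A}$ is the constant vector with entries $c^a=\mathbf 1[k\in I^a]-\mathbf 1[k\in\hat I^a]$. The functions $F$ and $\zeta$ are $C^1$.

Suppose for a contradiction that $\xi_l\not\equiv0$ for some $l>k$, and take the largest such $l$. With $u=(v_1,\dots,v_{l-1})$ and $t=v_l$,
$$F=S(u)+\xi_l(u,t)\,b_l(t),\qquad S=\sum_{i<l}\xi_ib_i+\partial_k\ell_k\,c.$$
Choose an open box $O\subseteq\Omega$ on which $\xi_l\ne0$.

If $\partial_l\zeta\equiv0$ on $O$, then $S(u)$ and $\hat b_k(\zeta)$ are constant along a segment in direction $t$. By (7), $b_l(t)$ stays in their span, which contradicts (B3). We may therefore shrink $O$ so that $\partial_l\zeta\ne0$ on $O$.

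**Step 3: $S$ has constant direction on a smaller box.** Fix $j<l$ and $v\in O$. The vector $Y=\partial_j-(\partial_j\zeta/\partial_l\zeta)\,\partial_l$ is tangent at $v$ to the level set of $\zeta$. By (7), $F$ maps this level set into the fixed subspace $\mathbb R\,\hat b_k(\zeta(v))=\mathbb R\,F(v)$. Hence $YF(v)=\kappa F(v)$ for some scalar $\kappa$ depending on $v$. Expanding both sides gives
$$\partial_jS(u)-\kappa S(u)\in\operatorname{span}\{b_l(t),b_l'(t)\}.\tag{8}$$

Suppose that $S(u)$ and $\partial_jS(u)$ are linearly independent for some $u$, and let $W$ be their span. For every $t$ in the corresponding side of $O$, the left side of (8) is a nonzero element of $W$. So the images $\bar b_l(t)$ and $\bar b_l'(t)$ in $\mathbb R^{\mathcal A}/W$ are linearly dependent for all these $t$.

Either $\bar b_l$ vanishes on this interval, or it is nonzero and has constant direction on a subinterval. In both cases $b_l$ stays in a subspace of dimension at most three on an interval, which contradicts (B3).

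Thus $S$ and $\partial_jS$ are linearly dependent throughout $O$, for every $j<l$. Either $S\equiv0$ on $O$, or $S/\|S\|$ is constant on a smaller box. In both cases there are an open box $O'\subseteq O$ and a fixed vector $c'$ with $S\in\mathbb Rc'$ on $O'$.

**Step 4: Contradiction.** Let $j<l$ be the largest index with $\xi_j\not\equiv0$ on $O'$. It exists because $\xi_k=1$. Take a segment in $O'$ in direction $v_j$ on which $\xi_j\neq0$. Along it, the vector $c''=\sum_{i<j}\xi_ib_i$ is constant, and
$$\xi_j\,b_j(v_j)=S-\partial_k\ell_k\,c-c''\in\operatorname{span}\{c,c',c''\}.$$
This contradicts (B3). Hence $\xi_l\equiv0$ for all $l\ne k$, and (4) follows from (6) by continuity. ∎

### A.3 Proof of Thm. 4.3

The hypotheses again survive the deletion of a common sink, so we prove (4). The derivation of (5)–(7) uses only first derivatives. Now $\Omega=\mathbb R^n$, and $\xi$ is continuous.

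Take $a\in\mathcal A$ with $k\notin I^a=\hat I^a$. Entry $a$ of (7) reads $\sum_{i\in I^a}\xi_ib_i^a=0$. Suppose that $\xi_l\not\equiv0$ for some $l\in I^a$, and take the largest such $l$. With $u=(v_1,\dots,v_{l-1})$ and $t=v_l$, we get
$$\xi_l(u,t)=-\sigma(u)/b_l^a(t)$$
for a continuous function $\sigma$ that is nonzero at some point $u_0$.

Start from a point $z$ with $(\psi_1,\dots,\psi_{l-1})(z)=u_0$, and increase $z_k$ by $s$. By (6), the first $l-1$ components of $\psi$ trace a curve $u(s)$ with $u_j'(s)=\lambda(s)\,\xi_j(u(s))$. By (5), for every fixed $t\in\mathbb R$,
$$\frac{d}{ds}\ell_l(u(s),t)=-\lambda(s)\,(\xi_l\,\partial_l\ell_l)(u(s),t)=\lambda(s)\,\sigma(u(s))\,\frac{\partial_l\ell_l(u(s),t)}{b_l^a(t)}.$$
By (B2′), the right side has one strict sign for all $t$ and all small $s$. So for small $s>0$, the density $p_l(\cdot\mid u(s))$ lies strictly above, or strictly below, $p_l(\cdot\mid u_0)$ everywhere. This is impossible, since both integrate to one.

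Hence $\xi_l\equiv0$ for all $l\in I^a$. By (B3′), this covers every $l\neq k$. ∎

### A.4 Proof of Prop. 4.4

Fix an environment $e^*$. The map $L=(\log p^e/p^{e^*})_{e\ne e^*}$ has at most $n-2$ components, and its rank is constant near a point where it is maximal. The constant rank theorem gives a $C^2$ chart $y$, centred at that point, in which $L$ does not depend on $y_{n-1}$ or $y_n$.

The density $g$ of environment $e^*$ in this chart is positive and $C^1$. Replacing $y_n$ by $\int_0^{y_n}g(y_1,\dots,y_{n-1},s)\,ds$ gives a $C^1$ chart in which that density is one. In the new chart, no environment's density depends on $y_{n-1}$ or $y_n$.

Let $T$ rotate $(y_{n-1},y_n)$ by the angle $\chi(\|y\|^2)$, where $\chi\not\equiv0$ is smooth and supported close to zero. Extend $T$ by the identity. Then $T$ is a diffeomorphism that preserves volume in the chart and fixes $y_1,\dots,y_{n-2}$. It therefore preserves every latent distribution, so the same latent model with $\psi=T$ is a candidate.

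If each component of a map depends on a single coordinate, and the map is the identity outside a compact set, then it is the identity everywhere. Since $T$ is not the identity, the candidate is inequivalent. ∎

### A.5 Proof of Thm. 4.5

Let $E_i$ and $\hat E_i$ be the sets of environments that target $i$ in $M$ and in $\hat M$.

**Lemma A.4.** *Assume (1) and (2). Let $M$ be regular and satisfy (C1). If $k$ is a sink of $\hat G$ with $\hat E_k=E_k$, then (4) holds.*

*Proof.* **Step 1: Propagation.** Let $l\ne k$, and apply (3) to the environments in $E_l$. If $m_l\ge2$, subtracting the equations of a discrepant pair gives $D\psi_l\equiv0$. If $m_l=1$, discrepancy shows that $D\psi_l$ vanishes on any open set on which $D\psi_i$ vanishes for all $i\in\mathrm{pa}(l)$. Induction along the order gives two conclusions.

- We have $D\psi_l\equiv0$ for every $l\ne k$ that is not a descendant of $k$.
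- We have $D\psi_k\ne0$ on a dense set. Otherwise the whole column $D\psi$ would vanish on an open set.

It remains to show that $k$ has no children in $G$. Suppose it does, and let $j$ be the first. Then $B=\mathrm{pa}(j)\setminus\{k\}$ contains no descendant of $k$, so $k\to j$ belongs to the transitive reduction.

Let $\ell=\log(\tilde p_j/p_j)$ be the log-ratio of an intervention on $j$. By (3),
$$\partial_k\ell\;D\psi_k+\partial_j\ell\;D\psi_j=0.$$
If we show that $D\psi_j\equiv0$, then $\partial_kp_j\equiv0$, which contradicts Assumption 3.1. For $m_j\ge2$ this was shown above. So assume $m_j=1$. By (C1), $m_k\ge2$.

**Step 2: Transport between slices.** By Lemma A.2, $v_k=\psi_k(z_k)$. For each $t$, the map $\Psi_t(z_{-k})=\psi_{-k}(z_{-k},\psi_k^{-1}(t))$ is therefore a diffeomorphism of $\mathbb R^{n-1}$. Put $\Phi^t=\Psi_t\circ\Psi_0^{-1}$. By Step 1, $\Phi^t$ fixes the coordinates in $B$. By (3),
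$$\ell(\Phi^t(v_{-k}),t)=\ell(v_{-k},0),\tag{9}$$
where the last argument is the value of $v_k$.

Differentiating (9) in $v_l$ for $l\notin B\cup\{j,k\}$ gives $\partial_j\ell(\Phi^t(v_{-k}),t)\,\partial_l\Phi_j^t=0$. The first factor is nonzero for a dense set of $(v_{-k},t)$. Hence $\Phi_j^t=g(t,v_B,v_j)$ for a $C^1$ function $g$. Invertibility of the Jacobian of $\Phi^t$ gives $\partial_jg\ne0$.

**Step 3: The transport fixes $v_j$.** In an environment from $E_k$, the variable $Z_k$ is independent of $Z_{-k}$. So $\Phi^t$ pushes the conditional law of $V_{-k}$ given $V_k=0$ to that given $V_k=t$. This holds for every $t$, as one sees by cancelling $q_k^e=(p_k^e\circ\psi_k)|\psi_k'|$ in (1).

Under these conditional laws, $(V_B,V_j)$ has density $p(v_B)\,p_j(v_j\mid v_B,t)$, where $p(v_B)$ does not depend on $t$. Thus, for every $t$ and almost every $v_B$, the map $g(t,v_B,\cdot)$ pushes $p_j(\cdot\mid v_B,0)$ to $p_j(\cdot\mid v_B,t)$.

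Since $\tilde p_j=\exp(\ell)\,p_j$, equation (9) shows that this map also pushes $\tilde p_j$ to itself. By Lemma A.1, $g$ does not depend on $t$. Hence $D\psi_j\equiv0$. ∎

**Sufficiency of (C1).** Label the nodes so that $\hat E_i=E_i$ for all $i$, and apply Lemmas A.4 and A.3. Deleting a sink does not change the directed paths between the other nodes. So (C1) and regularity persist, and induction finishes the proof.

**Sufficiency of (C2).** Use the same labelling. For $i\ne u$, Lemma A.2 gives $v_i=\psi_i(z_i)$, and so $q_i^e=(p_i^e\circ\psi_i)|\psi_i'|$ for $e\in E_i$. With (2), this yields
$$q_i=(p_i\circ\psi)\,|\psi_i'|\qquad(i\ne u).\tag{10}$$
If some $i\ne u$ were a root of $\hat G$, then $p_i$ would depend only on $v_i$, and $G$ would have a second root. So $u$ is the only root of $\hat G$.

Substituting (10) into (1) for the observational environment gives $q_u(z_u)=p_u(\psi_u(z))\,|\partial\psi_u/\partial z_u|$. By Lemma A.1, $\psi_u$ depends only on $z_u$. Then (10) gives $\hat G=G$.

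**Necessity.** We construct models on $(0,1)^n$. Applying the logit function to each coordinate carries them to $\mathbb R^n$ and preserves all the stated properties. We then take $f=\mathrm{id}$ and $h=\psi^{-1}$.

*A base model.* Let $\theta:(0,1)\to[0,1]$ be smooth and nonconstant, with $\theta=0$ on $(0,\frac12]$. Put
$$p_l=1+c_l\,\big(v_l-\tfrac12\big),\qquad c_l=\frac1n\Big(1+\sum_{r\in\mathrm{pa}(l)}\theta(v_r)\Big)\in(0,1].\tag{11}$$
This model has graph $G$. On node $l$, use replacement densities proportional to $\exp(-sv_l)$ for $s=0,\dots,m_l-1$. All interventions and pairs are monotone. If $m_l=1$, the replacement density is uniform.

*An area-preserving map.* Let $\beta\not\equiv0$ be smooth and supported in $[\frac14,\frac12]$, with $\int\beta=0$ and $|\beta'|\le\frac12$. For two nodes $i,j$ and $(x,y)\in(0,1)^2$, set
$$(v_i,v_j)=\big(x,\;y+\beta(y)\cos2\pi x\big),\qquad(z_i,z_j)=\Big(x+\beta'(y)\frac{\sin2\pi x}{2\pi},\;y\Big).\tag{12}$$
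These are the two conditional distribution function transforms of the density $\gamma(x,y)=1+\beta'(y)\cos2\pi x$. Both are diffeomorphisms of the square with Jacobian determinant $\gamma$.

With $v_l=z_l$ for all other $l$, they define a diffeomorphism $v=\psi(z)$ with $\det J_\psi=1$. The component $v_i$ depends on both $z_i$ and $z_j$, so $\psi$ is not element-wise under any relabelling. Also, $y$ depends on both $v_i$ and $v_j$. For fixed $v_i$ and fixed $z_j$ respectively,
$$\int_0^1\big(y-\tfrac12\big)\,dv_j=\int_0^1\big(y-\tfrac12\big)\gamma\,dy=-\cos(2\pi x)\int\beta=0,\tag{13}$$
$$\int_0^1\big(x-\tfrac12\big)\,dz_i=\int_0^1\big(x-\tfrac12\big)\gamma\,dx=0.\tag{14}$$

If (C1) and (C2) both fail, one of the following three cases occurs. In each, we put $q_l=p_l\circ\psi$, keep the replacement densities, and let $\hat G$ record the variables on which each $q_l$ depends. Then (1) holds, because $\det J_\psi=1$ and $\psi$ leaves each replacement density unchanged. We must check that the $q_l$ are normalised mechanisms for some order.

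*Case 1: $m_u=0$, and some $r\neq u$ is not a descendant of $u$.* Carry (11) to $\mathbb R^n$, and set $z_u=v_u+v_r$ and $z_l=v_l$ otherwise. The $q_l$ are mechanisms for any topological order of $G$ in which $r$ precedes $u$. The candidate is inequivalent. (Compare Liang et al. (2023), who treat the case in which $u$ has a parent.)

*Case 2: An edge $i\to j$ of the transitive reduction has $m_i=m_j=1$.* Use (12), and replace $p_j$ in (11) by $1+c_j(y-\frac12)$, omitting $i$ from the sum that defines $c_j$. By (13), this is a mechanism. It depends on $v_i$ through $y$, so the graph is still $G$.

Since there is no other directed path from $i$ to $j$, some topological order has $j$ immediately after $i$. Exchange these two nodes. Then $c_i$ and $c_j$ depend only on earlier, unchanged variables, and
$$q_j=1+c_j\big(z_j-\tfrac12\big),\qquad q_i=1+c_i\big(x(z_i,z_j)-\tfrac12\big).$$
The first is clearly normalised, and the second is normalised by (14). Every other $q_l$ has the form $1+c_l(z_l-\frac12)$, where $c_l$ depends only on variables that precede $l$ in the new order.

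*Case 3: The unique root $j$ has $m_j=0$, and some $i\ne j$ has $m_i\le1$.* Use (11) and (12), but set $p_j\equiv1$. The values $v_j$ and $z_j$ differ only when both lie in $[\frac14,\frac12]$, so $\theta(v_j)=\theta(z_j)$. Hence each $c_l$ depends only on coordinates of $z$ that precede $l$ in the original order. Equation (14) normalises $q_i$, and the other $q_l$ are clearly normalised.

In all three cases, the log-ratio of each intervention has a strictly negative derivative in its target, in both models. So all interventions are monotone, and the pairs are monotone by construction. ∎

### A.6 Proof of Thm. 4.6

**Cases 1 and 2.** We show that the unintervened distributions $P^0$ and $Q^0$ of the two models agree on $\mathcal X$. We can then add an observational environment to both and apply Thm. 4.5.

Match the labels and choose one intervention on each node. Reparametrise each coordinate of each model so that its chosen replacement density is uniform on $(0,1)$. By Lemma A.2, after reflections, $z_i=v_i$ whenever $m_i\ge2$.

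Regard all functions as functions on $\mathcal X$. Put $J=|\det J_\psi|$ and
$$w=\frac{dQ^0}{dP^0}=\frac{\prod_lq_l}{J\prod_lp_l}.$$
For the chosen intervention on $i$, (1) reads $\prod_{l\ne i}q_l=J\prod_{l\ne i}p_l$. Therefore
$$q_i=w\,p_i\quad\text{for all }i,\qquad J=w^{n-1}.\tag{15}$$
In Case 1 we have $J=1$, so $w=1$.

In Case 2, let $s$ be the node with one intervention, and write $y=v_{-s}=z_{-s}$. For fixed $y$, (15) gives $|dv_s|=w^{n-1}|dz_s|$.

*Suppose first that $s$ is a sink of $G$.* Then $p_s$ is the conditional density of $V_s$ given $y$ under $P^0$, and
$$1=\int q_s\,dz_s=\int w^{2-n}p_s\,dv_s.$$
So $\mathbb E_{P^0}[w^{2-n}]=1=\mathbb E_{P^0}[w]$. For $n\ge3$, the function $w\mapsto w^{2-n}$ is strictly convex, and Jensen's inequality forces $w=1$. If $s$ is a sink of $\hat G$, exchange the two models in this argument.

*Suppose now that $s$ is a sink of neither graph.* Let $j$ be a sink of $G$ and $k$ a sink of $\hat G$. By monotonicity, after reflecting $v_s$ if necessary, $p_s$ is increasing in $v_s$. Hence
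$$t=\int_0^{v_s}p_s(x\mid y_{\mathrm{pa}(s)})^{n-1}\,dx$$
is finite. By (15), $p_s^{n-1}|dv_s|=q_s^{n-1}|dz_s|$. So $t$ is also the integral of $q_s^{n-1}$ between $z_s$ and one endpoint of $(0,1)$. This endpoint is the same for all $y$, because $\partial\psi_s/\partial z_s$ has constant sign.

Use $(t,y)$ as coordinates. Then $v_s$ is a function of $(t,y_{\mathrm{pa}(s)})$, and $z_s$ is a function of $(t,y_{\widehat{\mathrm{pa}}(s)})$. The range of $t$ is determined by $y_{\mathrm{pa}(s)}$, and also by $y_{\widehat{\mathrm{pa}}(s)}$, so it depends on neither $y_j$ nor $y_k$. In these coordinates we have two facts.

- For $i\ne j$, $p_i$ does not depend on $y_j$. For $i\ne k$, $q_i$ does not depend on $y_k$.
- For $i\in\{j,k\}$, $\int p_i\,dy_i=\int q_i\,dy_i=1$. Indeed, in either model, if $s$ is a parent of $i$, then $i$ is not a parent of $s$. So the parents of $i$ stay fixed as $y_i$ varies.

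By (15) and the second fact, $w=1$ as soon as $w$ is free of $y_j$ or free of $y_k$. There are three possibilities.

- If $j=k$, then $w=q_s/p_s$ is free of $y_j$.
- If $\hat G$ has a root $r\ne j$, then $q_r$ depends only on $y_r$, or only on $t$ if $r=s$. So $w=q_r/p_r$ is free of $y_j$.
- Otherwise $j\ne k$ and $j$ is a root of $\hat G$. Then $1=\int p_j\,dy_j=p_s\int q_j(y_j)\,q_s^{-1}\,dy_j$. The last integral is free of $y_k$, and hence so are $p_s$ and $w=q_s/p_s$.

Thus $w=1$.

**Case 3.** Let $p^0$ be the observational density. For distinct interventional environments $e,e'$, define
$$K(e,e')=\int\frac{p^e\,p^{e'}}{p^0}\,dv\in(0,\infty].$$
By (1), this number is the same in both models. If $e$ and $e'$ have different targets, the integrand is the density of their joint intervention, so $K=1$.

Suppose that both target $i$. Given the parents of $i$, the ratios $R=\exp\ell^e$ and $R'=\exp\ell^{e'}$ are strictly monotone functions of $V_i$ with observational mean one. Their directions of monotonicity do not depend on the parents.

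For two independent draws $U,U'$ from $p_i$, the product $(R(U)-R(U'))(R'(U)-R'(U'))$ therefore has a fixed strict sign almost surely. The two cross terms each have mean one. Hence the conditional mean of $RR'$ is always greater than one or always less than one, and $K\ne1$.

So in both models, $e$ and $e'$ share a target exactly when $K(e,e')\ne1$. The groupings agree, and Thm. 4.5 applies.

**Case 4.** Let $k$ be a sink of $\hat G$, and let $i$ be the first node of $G$ with $D\psi_i\not\equiv0$. For $e\in E_i$, discrepancy gives $D\hat\ell^e=(\partial_i\ell^e\circ\psi)\,D\psi_i\not\equiv0$. By (3), $E_i\subseteq\hat E_k$. We claim that equality holds.

If $i$ is a sink of $G$, the same argument with the models exchanged gives $\hat E_l\subseteq E_i$ for some $l$. The sets $\hat E_l$ are nonempty and disjoint, so $l=k$.

Otherwise $i$ has a discrepant pair, and Lemma A.2 makes $z_k$ a function of $v_i$. Take $e\in E_i$ and $e'\in\hat E_k$. The difference $\ell^{e'}-\ell^e$ is a function of $z_k$, and hence of $v_i$. So $\ell^{e'}$ depends only on $v_1,\dots,v_i$, and by discrepancy the true target of $e'$ is at most $i$. If it were smaller than $i$, then $D\hat\ell^{e'}\equiv0$, which contradicts discrepancy in $\hat M$. So $e'\in E_i$.

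Relabel the candidate so that $k=i$. Since $M$ satisfies (C1), Lemmas A.4 and A.3 apply. The hypotheses persist after deleting the common sink and its environments, and induction finishes the proof. ∎

### A.7 Proof of Cor. 4.7

The smallest design satisfying (C1) has $n+\tau(G)$ interventions, and a design satisfying (C2) has at least $2n-2$. A transitive reduction contains no triangle. For $n\ge3$ it therefore has two nonadjacent nodes, so $\tau(G)\le n-2$. Part 1 now follows from Thm. 4.5.

For part 2, Case 2 of Thm. 4.6 gives a design with $2n-1$ environments. A design with at most $2n-2$ interventions either has a node with $m_u=0$ or has two nodes with $m_i=m_j=1$. In the first case, apply Case 1 of §A.5 to the empty graph. In the second, apply Case 2 of §A.5 to the graph whose only edge is $i\to j$.

These counterexamples remain valid if the observational environment is removed. In each, both graphs have at most one edge, and that edge is not idle, so both models are faithful. ∎
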